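# Nonparametric Risk Analysis for Transfer Learning When the Related Sources Are Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning uses source tasks to estimate a sparsely sampled target function. Wang, Oliva, Schneider and Póczos bounded its risk when a single source is known to differ from the target by a smooth offset. We extend their theorem to $T$ sources with $m$ observations each, of which only an unknown subset, a fixed fraction of the total, has a smooth offset. No separation between related and unrelated sources is assumed. We determine the minimax rate, up to a factor polylogarithmic in $T$ in one of its four terms. Two of the terms are the price of not knowing which sources are related. With one observation per source, transfer cannot improve the rate. With any bounded number $m\ge2$, it can be worth $d/2$ additional derivatives in dimension $d$, and no more. The upper bound has no logarithmic factors, needs only finite noise variance, and is attained by a polynomial-time estimator that adapts to all smoothness parameters.

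## 1 Introduction

Auxiliary data often arrive as many small data sets, such as a few measurements from each of many hospitals. Some of these resemble the target task and others do not. A data set with a handful of points is too small to be tested against the target, while pooling everything creates a bias that more sources will not remove.

The main transfer theorem of [Wang *et al.*, 2016], their Theorem 4.3, concerns one source that is known to be related. Suppose the functions have smoothness $\tau$ on $[0,1]^d$ and their difference has smoothness $\nu\ge\tau$. With $m$ source points and $n=O(m)$ target points, the square of their bound is of order
$$m^{-\frac{2\tau}{2\tau+d}}+n^{-\frac{2\nu}{2\nu+d}}.$$
How much of this gain survives when the source data are spread over many tasks, some of them unrelated? How large must each source be? Can sources help even when none can be identified as related?

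**Contribution** We allow $T$ sources, of which at least a fixed fraction are related. In the isotropic case we prove the squared risk bound
$$n^{-\frac{2\nu}{2\nu+d}}+(n+mT)^{-\frac{2\tau}{2\tau+d}}+\min\Big\{n^{-\frac{2\tau}{2\tau+d}},\big(m(m-1)T\big)^{-\frac{2\tau}{4\tau+d}}\Big\}+\min\Big\{(m^2n)^{-\frac13},n^{-\frac{2\tau+d}{2\tau+2d}}\Big\}.$$
The theorem covers anisotropic smoothness and contains the bound of Wang *et al.* as the case $T=1$. The first two terms are the rate of an oracle that knows the related sources. We prove that the first three terms are unimprovable up to constants, and the fourth up to a factor of order $\min\{m,\log(10T)\}^5$.

## 2 Related Work

The offset analysis of [Wang *et al.*, 2016] was extended to general transformations in [Du *et al.*, 2017]. Minimax and adaptive rates, up to logarithms, appear in [Lin and Reimherr, 2024; 2025] for Sobolev offsets and in [Cai and Pu, 2024] for nearly polynomial offsets. Several groups and neural network estimators are treated in [Ren *et al.*, 2026]. These rates assume that every source satisfies the relatedness condition.

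An unknown set of useful sources is handled by aggregation or detection in [Li *et al.*, 2022; Tian and Feng, 2023; Wang *et al.*, 2023]. Recovering that set requires a separation condition, which we do not impose. Multi-task estimators that tolerate dissimilar tasks are given in [Duan and Wang, 2023; Blanchard *et al.*, 2024]. Limits of adaptation in multi-task classification are proved in [Hanneke and Kpotufe, 2022; Hanneke and Xu, 2026].

Unrelated sources can also be viewed as adversarial batches. For a fixed contamination fraction, that model has a squared error floor of order $1/m$ [Qiao and Valiant, 2018]. Our rates go below this level by using the target sample and the fact that an unrelated source is still a regression task. To our knowledge, the minimax rate in this setting was not previously known.

Several of our tools are borrowed. Alternating outlier removal with dimension halving is due to [Lai *et al.*, 2016]. Products of estimates from independent parts of a small task are used for subspace estimation and distance tests in [Kong *et al.*, 2020; Jain *et al.*, 2023]. Combining trusted and untrusted data is the semi-verified model of [Charikar *et al.*, 2017], and our last estimation step is linear aggregation [Tsybakov, 2003]. Our third term reflects the slow rate for symmetric two-component mixtures [Wu and Zhou, 2021]. The lower bound for the fourth uses moment matching by duality [Lepski *et al.*, 1999].

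## 3 Upper Bounds on Transfer Learning

All proofs are in the appendix.

### 3.1 Model

We observe a sample $Y$ of size $n\ge1$ from a target function $f$, and samples $Y_1,\dots,Y_T$ of size $m\ge1$ from source functions $f_1,\dots,f_T$. All observations are independent. The observations $(u,y)$ from a task with function $h$ are identically distributed, with
$$u\sim\mathrm{Unif}([0,1]^d),\qquad y=h(u)+\epsilon,\qquad \mathbb E[\epsilon\mid u]=0,\qquad \mathbb E[\epsilon^2\mid u]\le\sigma^2 .$$
The noise distribution may depend on the task and on $u$. All task functions are bounded by $f_{\max}$, and $\sigma,f_{\max}>0$.

For the upper bound we scale the responses so that $\sigma^2+f_{\max}^2\le1$. This scale is the only model constant the estimator uses.

### 3.2 Basis Functions and Projections

Let $\{\varphi_\alpha\}_{\alpha\in\mathbb Z^d}$ be an orthonormal basis of $L_2([0,1]^d)$, whose norm we write as $\|\cdot\|$. For a finite index set $L$, let $[L]$ be the span of $\{\varphi_\alpha:\alpha\in L\}$. Let $P_V$ denote orthogonal projection onto $V$.

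If $V$ has orthonormal basis $e_1,\dots,e_k$ and $Y'$ is a sample from $h$, the series estimate is
$$\hat P_V(Y')=\frac1{|Y'|}\sum_{(u,y)\in Y'}\sum_{i=1}^k y\,e_i(u)\,e_i .$$
Since $\mathbb E[y^2v(u)^2]\le\|v\|^2$ for all $v\in V$,
$$\mathbb E\hat P_V(Y')=P_Vh,\qquad \operatorname{Cov}\hat P_V(Y')\preceq I/|Y'|. \tag{1}$$

### 3.3 Theory

For $\gamma\in(0,\infty)^d$, let $\kappa_\gamma^2(\alpha)=\sum_i|\alpha_i|^{2\gamma_i}$ and
$$\mathcal F_{\gamma,A}=\Big\{h:\sum_\alpha\kappa_\gamma^2(\alpha)\langle h,\varphi_\alpha\rangle^2<A^2,\ \|h\|_\infty\le f_{\max}\Big\}.$$
Fix $\gamma,\rho\in(0,\infty)^d$, radii $A,B>0$ and a fraction $\beta\in(0,1)$.

**(a) Sobolev Ellipsoid Assumption.** The functions $f,f_1,\dots,f_T$ lie in $\mathcal F_{\gamma,A}$.

**(b) Partial Smooth Difference Assumption.** There is an unknown set $S$ with $|S|\ge\beta T$ such that $f-f_t\in\mathcal F_{\rho,B}$ for all $t\in S$.

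We call the sources in $S$ *related*. They may be a minority. We also consider the weaker assumption **(a′)**, under which sources outside $S$ need only be bounded by $f_{\max}$.

Constants in $\lesssim$ and $\asymp$ depend on the fixed model parameters, but not on $n,m,T$. Put
$$a=\sum_i\frac1{\gamma_i},\qquad b=\sum_i\frac1{\max(\gamma_i,\rho_i)}.$$
The target-only rate is $r_0=n^{-2/(2+a)}$. Define
$$r_1=n^{-\frac2{2+b}},\qquad r_2=(n+mT)^{-\frac2{2+a}},$$
$$r_3=\min\Big\{r_0,\big(m(m-1)T\big)^{-\frac2{4+a}}\Big\},\qquad r_4=\min\Big\{(m^2n)^{-\frac13},\,n^{-\frac{2+a}{2+2a}}\Big\},$$
with $r_3=r_0$ when $m=1$. Note that $r_4\le r_0$. For (a′) we use
$$r_4'=\min\{(m^2n)^{-1/3},\,n^{-1/2},\,r_0\}.$$

**Estimator:** The estimator uses the sources to reduce the uncertainty about $f$ to a small subspace, and then fits that subspace with target data. It never estimates $S$.

Let $\ell=\lceil\log_2^2(2n)\rceil$ and $s=8/m$. If $n<3\ell^2$, return $0$. Otherwise split $Y$ into equal parts $Y^1,Y^2,Y^3$, and split $Y^1$ into $\ell^2$ equal blocks. Leftover observations are discarded in every split.

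A *box* is a set $\{\alpha:|\alpha_i|<2^{l_i}\text{ for all }i\}$ with integers $l_i\ge0$. It is *admissible* if its size is at most $\min\{2^\ell,4^d(n+mT)\}$. Below, $H$ ranges over admissible boxes, $L$ over unions of two admissible boxes, and $D$ over powers of two in $[1,n]$.

The following *halving procedure* applies when $T\ge\ell^4$. It has a *plain* mode for $m\ge2$ and a *screened* mode for $m\ge4$.

Draw disjoint groups of sources $G_1,\dots,G_\ell$ uniformly at random, with sizes $N_j=\lfloor T/(2j^2)\rfloor$. Start from $V_1=[H\setminus L]$. While $k_j=\dim V_j>D$, perform round $j$:

1. *Centre.* In plain mode let $c_j=0$. In screened mode take $\ell$ unused blocks of $Y^1$, and let $c_j$ be the coordinatewise median of their series estimates in an orthonormal basis of $V_j$.
2. *Split.* For $t\in G_j$, split $Y_t$ into two equal parts (plain) or four (screened). Let $Z_t^i=\hat P_{V_j}(\text{part }i)-c_j$. Its covariance, given $V_j$ and $c_j$, is at most $sI$.
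3. *Screen.* In plain mode retain all of $G_j$. In screened mode retain $t$ if
$$\langle Z_t^3,Z_t^4\rangle\le\zeta_j:=10\big(s\sqrt{k_j}+k_j\ell^3/n\big).$$
4. *Halve.* Let $V_{j+1}$ be spanned by the top $\lfloor k_j/2\rfloor$ left singular vectors of $N_j^{-1}\sum_{t\text{ retained}}Z_t^1(Z_t^2)^\top$. Let $U_j$ be its orthogonal complement in $V_j$.

The procedure stops after $J\le\ell$ rounds and outputs
$$\tilde f=\hat P_{[L]\oplus V_{J+1}}(Y^2)+\sum_{j=1}^JP_{U_j}c_j. \tag{2}$$

Let $\mathcal W$ be the span of the following functions, over all choices of $L,H,D$:

- the estimates $\hat P_{[L]}(Y^2)$;
- if $T<\ell^4$, the estimates $\hat P_{[H\setminus L]}(Y_t)$ for $t\le T$;
- if $T\ge\ell^4$, the outputs (2) in each available mode.

The final estimator is $\hat f=\hat P_{\mathcal W}(Y^3)$. For fixed $d$, its cost in arithmetic operations and basis evaluations is polynomial in $n+mT$.

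**Risk Analysis:** The first lemma says that the discarded half of the space carries little of the mean of any large subset of sources. It needs only second moments.

**Lemma 3.1.** *Let $Z_t,Z_t'$, $t\le N$, be mutually independent vectors in $\mathbb R^k$, where $Z_t$ and $Z_t'$ have mean $x_t$ and covariance at most $sI$. Put $\Sigma=N^{-1}\sum_tx_tx_t^\top$ and $\hat\Sigma=N^{-1}\sum_tZ_tZ_t'^\top$. Let $U$ be the orthogonal complement of the top $\lfloor k/2\rfloor$ left singular vectors of $\hat\Sigma$. If $\bar x$ is the average of $x_t$ over a fixed nonempty set $\mathcal I$, then*
$$\mathbb E\|P_U\bar x\|^2\le\frac{49N}{|\mathcal I|}\left(\frac{\operatorname{tr}\Sigma}{k}+\frac{sk}{N}+s\sqrt{\frac kN}\right).$$

The second lemma shows that screening controls the trace in this bound.

**Lemma 3.2.** *Let $Z,Z'\in\mathbb R^k$ be independent, with mean $x$ and covariance at most $sI$, and let $\zeta\ge10s\sqrt k$. Then $\|x\|^2\,\mathbb P(\langle Z,Z'\rangle\le\zeta)\le2\zeta$. If $\|x\|^2\le\zeta/2$, then $\mathbb P(\langle Z,Z'\rangle\le\zeta)\ge1/2$.*

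**Transfer Estimator Risk:** Summing over the rounds gives the main result.

**Theorem 3.3.** *Under (a) and (b), for all $n,m,T\ge1$,*
$$\mathbb E\|\hat f-f\|^2\lesssim r_1+r_2+r_3+r_4 .$$
*Under (a′) and (b), the same estimator satisfies this bound with $r_4'$ in place of $r_4$.*

For bounded $T$ we have
$$r_3+r_4+r_4'\lesssim r_1+r_2. \tag{3}$$
Indeed, if $m\le n$ then $r_2\asymp r_0$. If $m>n$, then $r_4,r_4'\le1/n$ and $r_3\lesssim m^{-4/(4+a)}\lesssim r_2$.

**Remark.** When $T=1$, assumption (b) forces the source to be related. Since $b\le\sum_i\rho_i^{-1}$, Theorem 3.3 and (3) then imply Theorem 4.3 of [Wang *et al.*, 2016], with $(n_0,n_1)=(m,n)$, for an estimator that knows neither $\gamma$ nor $\rho$.

## 4 Lower Bounds on Transfer Learning

In this section the basis is the tensor trigonometric basis, built from $\varphi_0=1$, $\varphi_j=\sqrt2\cos(2\pi j\,\cdot)$ and $\varphi_{-j}=\sqrt2\sin(2\pi j\,\cdot)$. We rescale so that $\sigma=1$ and use labels $y\in\{-1,1\}$ with conditional mean $h(u)$. These satisfy the noise assumption.

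The main difficulty is the fourth term. We need populations in which most sources equal the target exactly, yet whose data reveal almost nothing about it.

Let $\mu$ be the law of $\lambda\varepsilon$, where $\varepsilon$ is uniform on $\{-1,1\}^D$ and $\lambda$ is the cosine of an independent uniform angle. Write $\delta_z$ for a point mass.

**Lemma 4.1.** *Let $p\in(0,1)$, let $q,D\ge1$ be integers, and put*
$$\eta=\frac{1-p}{6e^4}\,q^{-7/2}D^{-1/2},\qquad \Pi_0=p\delta_0+(1-p)\mu .$$
*For each $\omega\in\{-1,1\}^D$ there is a probability measure $\Pi_\omega$ on $[-1,1]^D$ with mass at least $p$ at $\eta\omega$, with the same moments as $\Pi_0$ up to total degree $q$, and with $|\Pi_\omega-\Pi_0|\le\delta_{\eta\omega}+\delta_0+\mu$.*

Let $\phi_1,\dots,\phi_D$ have disjoint supports, with $|\phi_i|\le1$ and $\|\phi_i\|^2=c_\phi/D$ for some $c_\phi\le1$. Write $h_z=\sum_iz_i\phi_i$.

**Lemma 4.2.** *Let $0<\Delta\le1$ and suppose $\chi:=m\Delta^2/\sqrt D\le1/4$. Draw $z$, and then draw $m$ observations from the function $\Delta h_z$. The laws of this sample under $z\sim\Pi_\omega$ and $z\sim\Pi_0$ are within total variation $\chi^{q/2}$. They coincide if $q\ge m$.*

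**Theorem 4.3.** *Let $q=\min\{m,\lceil\log_2(10T)\rceil\}$. For all $n,m,T\ge1$,*
$$\inf_{\check f}\ \sup\ \mathbb E\|\check f-f\|^2\gtrsim r_1+r_2+r_3+q^{-5}r_4 .$$
*The infimum is over all estimators, and the supremum is over the model of Section 3.1 under (a) and (b). Under (a′) and (b), the bound holds with $r_4'$ in place of $r_4$.*

**Remark.** If $S$ is revealed, the minimax rate is $r_1+r_2$. The upper bound is Step 2 of Appendix A.3, applied with $r=r_1+r_2$. The lower bounds for $r_1$ and $r_2$ use only related sources.

## 5 Rates under Different Source Sizes

Assume (a) and (b), with $\gamma_i=\tau$ and $\rho_i=\nu\ge\tau$ for all $i$.

**(a) One observation per source.** Here $r_3=r_0$. No number of sources improves on the target-only rate, even if 99% of them equal the target.

**(b) A bounded number $m\ge2$.** The two theorems match up to constants. For sufficiently many sources the rate is
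$$n^{-\frac{2\nu_*}{2\nu_*+d}},\qquad \nu_*=\min\{\nu,\ \tau+d/2\}.$$
Thus smoothness of the offset can be exploited up to $\tau+d/2$, and no further. If $\nu\le\tau+d/2$, then $r_4\le r_1$, so the theorems match up to constants for every $m$ and $T$.

**(c) Growing sources.** Once $m$ exceeds $n^{(4\tau+d)/(4\tau+4d)}$, the fourth term equals $(m^2n)^{-1/3}$. It then depends jointly on the target size and the size of a single source.

Table 1 illustrates these cases.

| $m$ | $T$ | $S$ known | $S$ unknown |
|---|---|---|---|
| $1$ | $n^3$ | $n^{-9/10}$ | $n^{-1/2}$ |
| $2$ | $n^{9/5}$ | $n^{-9/10}$ | $n^{-3/5}$ |
| $2$ | $n^3$ | $n^{-9/10}$ | $n^{-2/3}$ |
| $n^{3/4}$ | $n^3$ | $n^{-9/10}$ | $n^{-5/6}$, up to logarithms |
| $n$ | $n^3$ | $n^{-9/10}$ | $n^{-9/10}$ |

Table 1: Minimax squared risk for $d=2$, $\tau=1$, $\nu=9$. The target-only rate is $n^{-1/2}$.

## 6 Conclusion

Smooth-offset transfer remains possible when the related sources are unknown and too small to be recognized, at a price described by two additional terms. Our bounds determine the minimax exponent whenever $T$ grows at most polynomially in $n$.

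We have not closed the factor $q^5$ in the fourth term, nor found the sharp dependence on $\beta$. The lower bound uses noise whose law depends on the input and the task, so a common noise distribution might permit faster rates.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 3.1

Let $\lambda$ be the expression in parentheses, and let $E=\hat\Sigma-\Sigma$. For fixed $v$, independence gives
$$\begin{aligned}
\mathbb E\|Ev\|^2&=\frac1{N^2}\sum_t\Big(\mathbb E\|Z_t\|^2\,\mathbb E\langle Z_t',v\rangle^2-\|x_t\|^2\langle x_t,v\rangle^2\Big)\\
&\le\frac{sk}{N}v^\top\Sigma v+\frac{s\operatorname{tr}\Sigma+s^2k}{N}\|v\|^2
\le\lambda\,v^\top(\Sigma+\lambda I)v .
\end{aligned} \tag{4}$$
Summing over an orthonormal basis yields $\mathbb E\|E\|_F^2\le2k\lambda^2$.

The operator norm of $P_U\hat\Sigma$ is singular value number $\lfloor k/2\rfloor+1$ of $\hat\Sigma$. It is therefore at most $2/k$ times the nuclear norm of $\hat\Sigma$, so
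$$\|P_U\hat\Sigma\|_{\rm op}\le\frac2k\big(\operatorname{tr}\Sigma+\sqrt k\,\|E\|_F\big),\qquad\big(\mathbb E\|P_U\hat\Sigma\|_{\rm op}^2\big)^{1/2}\le5\lambda. \tag{5}$$

Take the deterministic vector $v=(\Sigma+\lambda I)^{-1}\bar x$, and put $Q=\langle v,\bar x\rangle=v^\top\Sigma v+\lambda\|v\|^2$. By Jensen's inequality,
$$Q^2\le\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\langle v,x_t\rangle^2\le\frac N{|\mathcal I|}Q .$$
Hence $Q\le N/|\mathcal I|$. Finally, $\bar x=\hat\Sigma v-Ev+\lambda v$, so (4) and (5) give
$$\big(\mathbb E\|P_U\bar x\|^2\big)^{1/2}\le6\lambda\|v\|+\sqrt{\lambda Q}\le7\sqrt{\lambda Q}.\qquad\blacksquare$$

### A.2 Proof of Lemma 3.2

The statistic $\langle Z,Z'\rangle$ has mean $\|x\|^2$ and variance at most $2s\|x\|^2+ks^2$. If $\|x\|^2\le\zeta/2$, Chebyshev's inequality bounds the probability of exceeding $\zeta$ by $4(s\zeta+ks^2)/\zeta^2\le0.44$.

The first claim is immediate if $\|x\|^2\le2\zeta$. Otherwise Chebyshev's inequality gives
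$$\|x\|^2\,\mathbb P(\langle Z,Z'\rangle\le\zeta)\le8s+4ks^2/\|x\|^2\le\zeta.\qquad\blacksquare$$

### A.3 Proof of Theorem 3.3

Let $r$ be the sum of the four rates in the claimed bound. The space $\mathcal W$ is independent of $Y^3$ and has dimension $O(\ell^{3d+4})$. By (1),
$$\mathbb E\|\hat f-f\|^2\le\mathbb E\operatorname{dist}(f,\mathcal W)^2+O(\ell^{3d+4}/n).$$
Since $b>0$, any fixed power of $\ell$ divided by $n$ is $O(r_1)$. Also $\operatorname{dist}(f,\mathcal W)\le1$ and $r\ge1/n$. We may therefore assume that $n$ exceeds a constant, and may ignore events of probability at most $1/n$.

**Step 1: choice of parameters.** For each $x\ge1$ there is a box $\mathsf B_\gamma(x)$ of size at most $4^dx$ outside which $\kappa_\gamma\ge x^{1/a}$. To obtain it, round each $x^{1/(a\gamma_i)}$ up to a power of two. A function in $\mathcal F_{\gamma,A}$ has squared norm at most $A^2x^{-2/a}$ outside this box. Define $\mathsf B_{\gamma\vee\rho}(x)$ in the same way, using the coordinatewise maximum $\gamma\vee\rho$ and $b$.

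If $r\ge r_0/2$, take $L=\mathsf B_\gamma(n^{a/(2+a)})$. The estimate $\hat P_{[L]}(Y^2)$ has squared risk $O(r_0)$, and we are done.

Assume now that $r<r_0/2$. Then $r_2<r_0/2$ gives $mT\ge n$, and $r_3<r_0$ gives $m\ge2$. Put $K=r^{-a/2}$. From $r\ge r_2$ and $r\ge r_3$ we obtain
$$\frac K{mT}\le2r,\qquad\frac1m\sqrt{\frac KT}\le r. \tag{6}$$
Choose a power of two $D\in(nr/2,nr]$ and set
$$H=\mathsf B_\gamma(K),\qquad L=\mathsf B_\gamma(D)\cup\mathsf B_{\gamma\vee\rho}(D).$$
These boxes are admissible for large $n$, because $D\le n$ and $K\le\min\{n+mT,n^{a/2}\}$.

Let $V_1=[H\setminus L]$, and for $t\in S$ let $g_t=P_{V_1}(f-f_t)$. Since $\kappa_{\gamma\vee\rho}^2\le\kappa_\gamma^2+\kappa_\rho^2$ and $r\ge r_1$,
$$\|g_t\|^2\le(4A^2+B^2)D^{-2/b}\lesssim r,\qquad\|f-P_{[L\cup H]}f\|^2\le A^2r. \tag{7}$$

**Step 2: few sources.** By (1), (6) and (7), the function
$$\hat P_{[L]}(Y^2)+\frac1{|S|}\sum_{t\in S}\hat P_{V_1}(Y_t)$$
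has squared risk $O\big(D/n+K/(\beta mT)+r\big)=O(r)$. It belongs to $\mathcal W$ if $T<\ell^4$.

From now on assume $T\ge\ell^4$, so that $N_j\ge T/(4j^2)\ge\ell^2/4$. If the fourth rate equals $(m^2n)^{-1/3}$, consider screened mode. In that case this quantity is at most $n^{-1/2}$, so $m\ge n^{1/4}\ge4$ and the mode is available. Otherwise consider plain mode.

By orthogonality, $\|\tilde f-f\|^2$ is the sum of the squared error on $[L]\oplus V_{J+1}$, the truncation error in (7), and
$$\sum_{j\le J}\|P_{U_j}(f-c_j)\|^2. \tag{8}$$
The first of these has expectation $O(D/n)=O(r)$, since $Y^2$ is independent of $V_{J+1}$. It remains to bound (8).

**Step 3: enough related sources are retained.** Let $\mathcal I_j$ be the set of related sources retained in round $j$, and let $\mathcal E_j=\{|\mathcal I_j|\ge\beta N_j/8\}$. Hoeffding's inequality for sampling without replacement gives $|G_j\cap S|\ge\beta N_j/2$, except with probability $e^{-\beta^2N_j/2}$. This suffices in plain mode.

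In screened mode, each target block has at least $n/(6\ell^2)$ points. Each coordinate of its estimate has squared error above $24\ell^2/n$ with probability at most $1/4$. By Hoeffding's inequality for the medians,
$$\|c_j-P_{V_j}f\|^2\le24k_j\ell^2/n$$
except with probability $k_je^{-\ell/8}$. When this holds, (7) and $r<2k_j/n$ imply, for large $n$,
$$\|P_{V_j}f_t-c_j\|^2\le\zeta_j/2\qquad(t\in S).$$
By Lemma 3.2, the related members of $G_j$ are then retained with probability at least $1/2$ each, conditionally independently. At least a quarter of them are retained, except with probability $e^{-\beta N_j/16}$.

Since $k_j\lesssim n^{a/2}$ and $\ell\ge\log_2^2n$, all the events $\mathcal E_j$ hold with probability at least $1-1/n$ for large $n$.

**Step 4: the halving errors.** Put $x_t=P_{V_j}f_t-c_j$ for retained $t\in G_j$. For rejected sources, replace $x_t,Z_t^1,Z_t^2$ by zero. Let $\Sigma_j=N_j^{-1}\sum_{t\in G_j}x_tx_t^\top$. On $\mathcal E_j$, let $\bar x_j$ and $\bar g_j$ be the averages of $x_t$ and $g_t$ over $\mathcal I_j$. Then
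$$P_{U_j}(f-c_j)=P_{U_j}\bar x_j+P_{U_j}\bar g_j. \tag{9}$$

Condition on the groups, the earlier rounds, $c_j$ and the current screening decisions. This determines $\mathcal E_j$ and $\mathcal I_j$, and uses none of the observations in the first two parts of $Y_t$ for $t\in G_j$. Lemma 3.1 therefore gives
$$\mathbb E\big[\mathbf 1_{\mathcal E_j}\|P_{U_j}\bar x_j\|^2\big]\lesssim\frac{\mathbb E\operatorname{tr}\Sigma_j}{k_j}+\frac{k_j}{mN_j}+\frac1m\sqrt{\frac{k_j}{N_j}} .$$
We have $k_j\lesssim2^{-j}K$ and $N_j\ge T/(4j^2)$. By (6), the last two terms sum over $j$ to $O(r)$.

For the first term, note that $\sum_jk_j^{-1}\le2/D$ and $\sum_jk_j^{-1/2}\le4/\sqrt D$. There are three cases.

- In screened mode, Lemma 3.2 gives $\mathbb E\operatorname{tr}\Sigma_j\le2\zeta_j$. The sum is $O\big(1/(m\sqrt D)+\ell^4/n\big)$, which is $O(r)$ because $r\ge(m^2n)^{-1/3}$.
- In plain mode under (a), $\operatorname{tr}\Sigma_j\le A^2D^{-2/a}$, since $L\supseteq\mathsf B_\gamma(D)$. The sum is $O(D^{-1-2/a})$, which is $O(r)$ because $r\ge n^{-(2+a)/(2+2a)}$.
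- In plain mode under (a′), $\operatorname{tr}\Sigma_j\le1$. Here $r_4'=n^{-1/2}$, since $r<r_0$. The sum is $O(1/D)=O(r)$.

**Step 5: the offsets.** Bounding each $\|\bar g_j\|^2$ separately would lose a factor $J$. Instead define
$$\Gamma=\frac1T\sum_{t\in S}g_tg_t^\top,\qquad\Gamma_j=\frac1{N_j}\sum_{t\in G_j\cap S}g_tg_t^\top .$$
By (7), $\operatorname{tr}\Gamma\lesssim r$. The matrix $\Gamma_j$ is a sample mean, without replacement, of matrices with Frobenius norm $O(r)$ and population mean $\Gamma$. Hence $\mathbb E\|\Gamma_j-\Gamma\|_F\lesssim r/\sqrt{N_j}$.

On $\mathcal E_j$, every unit vector $v\in U_j$ satisfies
$$\langle v,\bar g_j\rangle^2\le\frac8\beta v^\top\Gamma_jv\le\frac8\beta\Big(\operatorname{tr}(P_{U_j}\Gamma)+\|\Gamma_j-\Gamma\|_F\Big).$$
The spaces $U_j$ are mutually orthogonal, and $\sum_jN_j^{-1/2}\le2$. Therefore
$$\sum_j\mathbb E\big[\mathbf 1_{\mathcal E_j}\|P_{U_j}\bar g_j\|^2\big]\lesssim r .$$
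Together with (9) and Step 4, this bounds the expectation of (8) on $\bigcap_j\mathcal E_j$ by $O(r)$. $\blacksquare$

## Appendix B: Proofs for Section 4

### B.1 Proof of Lemma 4.1

We use two classical inequalities.

- A polynomial $Q$ of degree at most $q$ on the uniform cube $\{-1,1\}^D$ satisfies $\|Q\|_2\le e^q\|Q\|_1$ [O'Donnell, 2014, Theorem 9.22]. Interpolating between $L_1$ and $L_2$ gives $\|Q\|_{1+1/q}\le e^2\|Q\|_1$.
- If a univariate polynomial of degree at most $q$ is bounded by $1$ on $[-1,1]$, its coefficient of $x^j$ is at most $q^j/j!$ in absolute value. This follows from V. A. Markov's coefficient inequality [Natanson, 1964].

Let $P$ be a polynomial on $\mathbb R^D$ of degree at most $q$. We claim that
$$|P(\eta\omega)-P(0)|\le(1-p)\|P\|_{L_1(\mu)}. \tag{10}$$
Define
$$G(v,\lambda)=\mathbb E_\varepsilon\Big[P(\lambda\varepsilon)\prod_{i=1}^D(1+v\omega_i\varepsilon_i)\Big].$$
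A monomial of degree $l$ with $j$ odd exponents contributes a multiple of $v^j\lambda^l$. Thus
$$G(v,\lambda)=\sum_{0\le j\le l\le q}c_{jl}v^j\lambda^l,\qquad G(1,\eta)=P(\eta\omega),\qquad c_{00}=P(0).$$

Put $v_0=(qD)^{-1/2}$. For $|v|\le v_0$, the product in the definition of $G$ has $L_{q+1}$ norm at most
$$\cosh((q+1)v)^{D/(q+1)}\le e^{(q+1)v^2D/2}\le e .$$
Hölder's inequality gives $|G(v,\lambda)|\le e^3\,\mathbb E_\varepsilon|P(\lambda\varepsilon)|$.

The function $\vartheta\mapsto G(v,\cos\vartheta)$ has at most $2q+1$ nonzero Fourier coefficients, each bounded by its mean absolute value. Hence
$$\sup_{|v|\le v_0,\ |\lambda|\le1}|G(v,\lambda)|\le G_*:=3qe^3\|P\|_{L_1(\mu)}.$$
Applying the coefficient inequality in each variable gives $|c_{jl}|\le G_*(q/v_0)^jq^l/(j!\,l!)$. Since $j\le l$ and $q/v_0\ge1$,
$$|G(1,\eta)-c_{00}|\le eG_*\big(e^{q^2\eta/v_0}-1\big).$$
Now $q^2\eta/v_0=(1-p)/(6e^4q)\le1$, and $e^x-1\le2x$ on $[0,1]$. This proves (10).

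By the Hahn–Banach theorem there is a function $w$ with $\|w\|_{L_\infty(\mu)}\le1-p$ such that
$$\int Pw\,d\mu=P(\eta\omega)-P(0)$$
for all such $P$. In particular $\int w\,d\mu=0$. The measure $\Pi_\omega=p\delta_{\eta\omega}+(1-p-pw)\mu$ has all the stated properties. $\blacksquare$

### B.2 Proof of Lemma 4.2

Relative to uniform inputs and independent uniform signs, the sample has likelihood $\mathcal L_z=\prod_{i\le m}(1+y_i\Delta h_z(u_i))$. Under this reference law,
$$\mathbb E[\mathcal L_z\mathcal L_{z'}]=\big(1+c_\phi\Delta^2\langle z,z'\rangle/D\big)^m .$$
The signed measure $\Lambda=\Pi_\omega-\Pi_0$ annihilates polynomials of degree at most $q$. Therefore
$$\mathbb E\Big(\int\mathcal L_z\,d\Lambda\Big)^2=\sum_{j=q+1}^m\binom mj\Big(\frac{c_\phi\Delta^2}{\sqrt D}\Big)^j\iint\Big(\frac{\langle z,z'\rangle}{\sqrt D}\Big)^jd\Lambda\,d\Lambda .$$
The sum is empty if $q\ge m$.

Use $|\Lambda|\le\delta_{\eta\omega}+\delta_0+\mu$. Pairs involving $\delta_0$ contribute nothing. For each of the other four pairs, the $j$th absolute moment of $\langle z,z'\rangle/\sqrt D$ is at most $j^{j/2}$. This is Khintchine's inequality when one argument has law $\mu$, and follows from $\eta^2\sqrt D\le1$ for the remaining pair.

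Since $j!\ge j^{j/2}$, the sum is at most $4\sum_{j>q}\chi^j\le\frac43\chi^q$. The Cauchy–Schwarz inequality completes the proof. $\blacksquare$

### B.3 Proof of Theorem 4.3

**Test functions.** Fix a nonzero smooth function $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$. For $x\ge1$, divide axis $i$ into $M_i=\lceil100x^{1/(a\gamma_i)}\rceil$ equal intervals. This gives $D$ cells, where $100x\le D\lesssim x$. Let $\phi_1,\dots,\phi_D$ be the copies of $\phi$ rescaled to these cells.

For $z\in[-1,1]^D$ and a fixed integer $l>\gamma_i$, we have $\|h_z\|\le1$ and $\|\partial_i^lh_z\|\lesssim M_i^l$. Parseval's identity and Hölder's inequality give
$$\sum_\alpha|\alpha_i|^{2\gamma_i}\langle h_z,\varphi_\alpha\rangle^2\lesssim M_i^{2\gamma_i}\lesssim D^{2/a}.$$
Thus $\Delta h_z\in\mathcal F_{\gamma,A}$ whenever $\Delta^2D^{2/a}$ is below a small constant.

**Reduction to testing.** We use the Varshamov–Gilbert bound and Fano's inequality [Tsybakov, 2009]. The former gives at least $2^{D/8}$ sign vectors $\omega$ at pairwise Hamming distance at least $D/8$. The targets $f^\omega=\theta h_\omega$ then have pairwise squared distance at least $c_\phi\theta^2/2$.

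We allow the source functions to be random. Suppose that, for each $\omega$:

1. the functions satisfy the model assumptions with probability at least $0.9$;
2. the law of all the data is within total variation $0.1$ of a law $\mathbb Q_\omega$ with $\mathrm{KL}(\mathbb Q_\omega\|\mathbb Q)\le D/100$, where $\mathbb Q$ does not depend on $\omega$.

By Fano's inequality, every test has average error under the laws $\mathbb Q_\omega$ at least
$$1-\frac{D/100+\ln2}{(D/8)\ln2}\ge0.8 .$$
Some configuration in the model therefore has error probability at least $0.6$. Hence the minimax squared risk is $\gtrsim\theta^2$.

One observation from $h$ has KL divergence at most $\|h\|^2$ from an observation from the zero function, since its chi-square divergence equals $\|h\|^2$. Below, $c>0$ is a sufficiently small constant.

**The term $r_1$.** Use the grid for $\gamma\vee\rho$, with $x=r_1^{-b/2}$ and $\theta^2=cr_1$. Let all sources be zero. Then $f^\omega\in\mathcal F_{\gamma,A}\cap\mathcal F_{\rho,B}$, and the divergence is at most $n\theta^2=cx$.

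**The term $r_2$.** Take $x=r_2^{-a/2}$ and $\theta^2=cr_2$, and let all sources equal $f^\omega$. The divergence is at most $(n+mT)\theta^2=cx$.

For the remaining terms put $p=(1+\beta)/2$. By (3), we may assume $T$ is large enough that a $\mathrm{Binomial}(T,p)$ variable is at least $\beta T$ with probability at least $0.9$.

**The term $r_3$.** Take $x=r_3^{-a/2}$ and $\theta^2=cr_3$. Independently for each source, let $f_t=\xi_tf^\omega$, where $\xi_t=1$ with probability $p$ and $\xi_t=-p/(1-p)$ otherwise. These functions lie in $\mathcal F_{\gamma,A}$ for small $c$.

Since $\mathbb E\xi_t=0$, the chi-square divergence of one source's sample from the zero-function law is
$$\sum_{j=2}^m\binom mj(\mathbb E\xi_t^j)^2\|f^\omega\|^{2j}.$$
If $m\theta^2\le1$, this is $O(m(m-1)\theta^4)$. If $m\theta^2>1$, then $m\ge2$, and convexity bounds the KL divergence by $O(m\theta^2)=O(m(m-1)\theta^4)$. The total KL divergence is thus
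$$O\big(n\theta^2+Tm(m-1)\theta^4\big)=O(cx),$$
by the definition of $r_3$.

**The term $r_4$.** Put $r=q^{-5}r_4$. If $nr<1$, then $r\le r_1$ and there is nothing to prove. Otherwise take
$$x=nr,\qquad\Delta^2=cq^7Dr,\qquad\theta=\eta\Delta,$$
with $\eta$ from Lemma 4.1. Then $\theta^2\asymp cr$.

Let $f_t=\Delta h_{z_t}$, with $z_t$ drawn independently from $\Pi_\omega$. Each source equals $f^\omega$ with probability at least $p$. The definition of $r_4$ gives
$$\Delta^2D^{2/a}\lesssim cq^7n^{1+2/a}r^{2+2/a}\le c,\qquad\chi=\frac{m\Delta^2}{\sqrt D}\lesssim cq^7m\sqrt n\,r^{3/2}\le c .$$
For small $c$, all functions therefore lie in $\mathcal F_{\gamma,A}$, and $\Delta\le1$ and $\chi\le1/4$.

Let $\mathbb Q_\omega$ be the law obtained by drawing every $z_t$ from $\Pi_0$ instead. By Lemma 4.2, this changes the law of the data by zero if $q=m$, and by total variation at most $T2^{-q}\le0.1$ otherwise. Under $\mathbb Q_\omega$, only the target sample depends on $\omega$. Its divergence from the zero-function law is at most $n\theta^2\le D/100$. The reduction gives the lower bound $q^{-5}r_4$.

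Under (a′), use the same construction with $r=q^{-5}r_4'$. The bound on $\chi$ is unchanged. The inequality $r_4'\le n^{-1/2}$ gives $\Delta^2\lesssim cq^7nr^2\le c$, so all sources are suitably bounded. The inequality $r_4'\le r_0$ gives $\theta^2D^{2/a}\lesssim c$, so the target and its copies lie in $\mathcal F_{\gamma,A}$.

The largest of the four lower bounds is at least a quarter of their sum. $\blacksquare$

## References

[Blanchard *et al.*, 2024] G. Blanchard, J.-B. Fermanian, and H. Marienwald. Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.

[Cai and Pu, 2024] T. T. Cai and H. Pu. Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

[Charikar *et al.*, 2017] M. Charikar, J. Steinhardt, and G. Valiant. Learning from untrusted data. In *STOC*.

[Du *et al.*, 2017] S. S. Du, J. Koushik, A. Singh, and B. Póczos. Hypothesis transfer learning via transformation functions. In *NIPS*.

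[Duan and Wang, 2023] Y. Duan and K. Wang. Adaptive and robust multi-task learning. *Annals of Statistics*.

[Hanneke and Kpotufe, 2022] S. Hanneke and S. Kpotufe. A no-free-lunch theorem for multitask learning. *Annals of Statistics*.

[Hanneke and Xu, 2026] S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774.

[Jain *et al.*, 2023] A. Jain, R. Sen, W. Kong, A. Das, and A. Orlitsky. Linear regression using heterogeneous data batches. arXiv preprint.

[Kong *et al.*, 2020] W. Kong, R. Somani, Z. Song, S. Kakade, and S. Oh. Meta-learning for mixed linear regression. In *ICML*.

[Lai *et al.*, 2016] K. A. Lai, A. B. Rao, and S. Vempala. Agnostic estimation of mean and covariance. In *FOCS*.

[Lepski *et al.*, 1999] O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.

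[Li *et al.*, 2022] S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *JRSS B*.

[Lin and Reimherr, 2024] H. Lin and M. Reimherr. Smoothness adaptive hypothesis transfer learning. In *ICML*.

[Lin and Reimherr, 2025] H. Lin and M. Reimherr. Fixed-Gaussian spectral algorithms: Minimax optimal rates for misspecified learning and transfer. arXiv:2501.10870.

[Natanson, 1964] I. P. Natanson. *Constructive Function Theory*, Volume I. Ungar.

[O'Donnell, 2014] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press.

[Qiao and Valiant, 2018] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. In *ITCS*.

[Ren *et al.*, 2026] J. Ren, C. M. Madrid Padilla, Y. Chen, and O. H. Madrid Padilla. Transfer learning in nonparametric regression with deep ReLU networks. arXiv:2608.20255.

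[Tian and Feng, 2023] Y. Tian and Y. Feng. Transfer learning under high-dimensional generalized linear models. *JASA*.

[Tsybakov, 2003] A. B. Tsybakov. Optimal rates of aggregation. In *COLT*.

[Tsybakov, 2009] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer.

[Wang *et al.*, 2016] X. Wang, J. B. Oliva, J. Schneider, and B. Póczos. Nonparametric risk and stability analysis for multi-task learning problems. In *IJCAI*.

[Wang *et al.*, 2023] C. Wang, C. Wang, X. He, and X. Feng. Transfer learning for kernel-based regression. arXiv:2310.13966.

[Wu and Zhou, 2021] Y. Wu and H. H. Zhou. Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. *Mathematical Statistics and Learning*.
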